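\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\DeclareMathOperator{\EX}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bB}{\mathbf B}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bN}{\mathbf N}
\newcommand{\bS}{\mathbf \Sigma}
\newcommand{\bGa}{\mathbf \Gamma}
\newcommand{\bPi}{\mathbf \Pi}
\newcommand{\bTh}{\mathbf \Theta}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\Vt}{\tilde V}
\newcommand{\Ut}{\tilde U}

\begin{document}
\title{The Gap to Gaussian Vector Broadcast Channel Capacity with ASK at the Antennas}
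\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $n_\mathrm{t}\ge2$ transmit antennas of a Gaussian vector broadcast channel are restricted to $M$ equally spaced levels per real dimension, with a common and optimized spacing. For single-antenna receivers, at most $n_\mathrm{t}$ of which have the same weight, the weighted sum capacity drops by $M^{-2n_\mathrm{t}/(n_\mathrm{t}-1)+o(1)}$ for almost every channel matrix. The loss is governed by how well integer vectors approximate the columns of a regularized channel inverse. For the sum capacity with single-antenna receivers, and under a regularity condition, the loss is exponentially small if the active columns have rational directions. Otherwise it is at least of order $M^{-4}$ for infinitely many $M$. The converse holds for all codes and rests on a stability bound that is linear in the gap to capacity and uniform in the block length.
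\end{abstract}

\section{Introduction}
\c{S}ener, Kramer, Shamai, B\"ohnke, and Xu \cite{sener} approach the capacity region of Gaussian vector broadcast channels by dirty paper coding (DPC) with scalar lattices, shaping, and $M$-ary amplitude shift keying (ASK). Their ASK symbols are auxiliary: after dithering and beamforming, the antennas emit continuous amplitudes. A transmitter with uniform digital-to-analog converters must instead meet the ASK constraint at the antennas. We determine what this costs when the converters share one step size.

For one receiver whose optimal input covariance has full rank, the cost is exponentially small in $M$. Separate receivers change the answer. Consider $n_\mathrm{t}\ge2$ transmit antennas, single-antenna receivers, and a weighted sum rate in which at most $n_\mathrm{t}$ receivers have the same weight. We prove that, for almost every channel, the best codes lose
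\begin{align}
 M^{-2n_\mathrm{t}/(n_\mathrm{t}-1)+o(1)}.
 \label{eq:law}
\end{align}
The reason is that every nearly optimal code has pairs of codewords that differ essentially along a single beam. Differences of ASK symbols are scaled integer vectors, so the code pays for the angle between that beam and the closest available integer direction. The main work is the converse, since no capacity formula is known for these channels.

Sec.~\ref{sec:prelim} collects tools from estimation and lattice theory. Sec.~\ref{sec:bc} gives the model, earlier work, and the results. Secs.~\ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds on the loss, and Sec.~\ref{sec:conc} lists the remaining cases.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Matrices are bold and act letter by letter on blocks of $n$ vectors. The orthogonal projector onto a subspace $\cB$ is $\bPi_\cB$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $U^k=(U_1,\dots,U_k)$ and $\mmse(V|O)=\EX\|V-\EX[V|O]\|^2$. Entropy $H$, differential entropy $h$, mutual information $I$, and divergence $D$ are in nats. The Fisher information is $J(V)=\EX\|\nabla\log p(V)\|^2$.

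The letter $c$ denotes positive constants that may change from line to line. From Sec.~\ref{sec:bc} on, they depend only on the channel, the power, and the weights, and never on $M$, $n$, or the code.

\subsection{Estimation in Gaussian Noise}
Let $O_\gamma=\sqrt\gamma\,V+Z$, where $V\in\mathbb R^m$ and $Z\sim\cN(0,\bI)$ are independent. We use Verd\'u's formula \cite{verdu}.

\begin{lemma}\label{lem:verdu}
If the laws $p,p'$ of $V$ have finite second moments, then
\[
 D(p\|p')=\frac12\int_0^\infty \EX_p\big\|\EX_p[V|O_\gamma]-\EX_{p'}[V|O_\gamma]\big\|^2d\gamma .
\]
\end{lemma}

For a finite Gaussian mixture $V$, define
\begin{align*}
 S&=V+\nabla\log p(V),\qquad e=h(V)-\tfrac m2\log(2\pi \mathrm e),\\
 \delta(V)&=e+(J(V)-m)/2 .
\end{align*}
Thus $\delta(V)\ge0$ is the deficit in the logarithmic Sobolev inequality. Part (a) below is due to Eldan, Lehec, and Shenfeld \cite[Prop.~10 and eq.~(22)]{els}. Lemmas~\ref{lem:lsi}--\ref{lem:gauss} are proved in the Appendix.

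\begin{lemma}\label{lem:lsi}
(a) $\mmse(S|O_\gamma)\le2(1+1/\gamma)\,\delta(V)$.

(b) Let $V=V'+\sqrt{1-\theta}\,Z$, where $0<\theta<1$ and $V'$ is a finite Gaussian mixture independent of $Z$. Define $e'=h(V')-\frac m2\log(2\pi \mathrm e\theta)$ and
\[
 \kappa=\EX D\big(p_{V'|V}\,\|\,\cN((1-\theta)S+\theta V,\ \theta(1-\theta)\bI)\big).
\]
Then $e-\theta e'=\theta\kappa+(1-\theta)\delta(V)$.
\end{lemma}

\subsection{Lattices and Rational Subspaces}
The next lemma is a standard flatness estimate; cf.~\cite{ling}.

\begin{lemma}\label{lem:flat}
Let $\Lambda$ be a coset of a lattice in $\mathbb R^s$ with covolume $|\Lambda|$ and a basis of vectors of length at most $\ell\le1$. Let $\phi$ be a zero-mean Gaussian density and $f$ a monomial of degree at most two. Then
\begin{align*}
 \Big||\Lambda|\sum_{u\in\Lambda}f(u)\phi(u)-\int f\phi\Big|&\le c\,\mathrm e^{-1/(c\ell^2)},\\
 |\Lambda|\sum_{u\in\Lambda,\,\|u\|>\varrho}|f(u)|\phi(u)&\le c\,\mathrm e^{-\varrho^2/c},
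\end{align*}
where $c$ depends only on $\phi$.
\end{lemma}

For a subspace $\cB\subseteq\mathbb R^d$ of dimension $r\ge1$ and for $q\ge1$, let
\begin{align}
 \beta(\cB,q)&=\min_{\xi\in\mathbb Z^d,\ 0<\|\xi\|_\infty\le q}\frac{\dist(\xi,\cB)}{\|\xi\|},\\
 \bar\beta(\cB,q)&=\min_{\cB'}\|\bPi_\cB-\bPi_{\cB'}\|. \label{eq:betabar}
\end{align}
The second minimum is over $r$-dimensional $\cB'$ spanned by integer vectors with $\|\xi\|_\infty\le q$. We have $\beta\le\bar\beta$. Equality holds for real lines. It also holds for complex lines in $\mathbb C^{d/2}=\mathbb R^d$, as one sees by taking $\cB'=\mathbb C\xi$. A line is \emph{rational} if it contains a nonzero integer vector. The typical size of $\beta$ and $\bar\beta$ follows from classical arguments \cite{schmidt}.

\begin{lemma}\label{lem:dio}
Let $r<d$ and let $\bTh$ be a uniformly random orthogonal matrix, or a uniformly random unitary matrix on $\mathbb C^{d/2}$. Almost surely, both $\beta(\bTh\cB,q)$ and $\bar\beta(\bTh\cB,q)$ are $q^{-d/(d-r)+o(1)}$ as $q\to\infty$.
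\end{lemma}

\section{Gaussian Vector Broadcast Channels}
\label{sec:bc}

\subsection{Model and Earlier Work}
After noise whitening, the outputs are
\begin{align}
 Y_k=\bH_kX+Z_k,\quad k=1,\dots,K,
 \label{eq:bc}
\end{align}
where $X\in\mathbb R^d$, $Z_k\sim\cN(0,\bI)$, and some $\bH_k$ is nonzero. Real channels have $d=n_\mathrm{t}$, and complex channels are treated as real ones with $d=2n_\mathrm{t}$. A code maps independent uniform messages $W_1,\dots,W_K$ to $n$ input vectors of total energy at most $nP$, where $P>0$. Receiver $k$ must decode $W_k$ with vanishing average error probability.

Fix weights $\mu_1\ge\dots\ge\mu_K>\mu_{K+1}=0$, and let $C$ be the supremum of $\sum_k\mu_kR_k$ over achievable rates. For $M\ge2$, let $C_M$ be this supremum when all inputs lie in
\begin{align}
 x_0+\Delta\{0,1,\dots,M-1\}^d ,
 \label{eq:ask}
\end{align}
optimized over the step $\Delta>0$ and the offset $x_0\in\mathbb R^d$.

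DPC \cite{costa} achieves $C$ \cite{vjg,vt,yc,wss}. On scalar point-to-point channels, $M$-point inputs approach capacity exponentially fast \cite{wuverdu}. Work on quantized precoding analyzes particular broadcast schemes \cite{jacobsson,mezghani}. Rounding to the grid adds noise of power proportional to $\Delta^2$, which suggests the exponent $2$, and \eqref{eq:law} shows that this is not optimal. Integer approximation appears in integer-forcing precoding \cite{silva} and real interference alignment \cite{motahari}, where the lattice is a design choice.

The channel \eqref{eq:bc}--\eqref{eq:ask} is generally not degraded. A converse cannot be based on Marton's region \cite{marton}, which is not optimal for all broadcast channels \cite{huang}. Gaussian extremality and its stability are studied in \cite{gengnair,mahvari}, but the stability constants depend on the dimension, which for codes grows with $n$. We know of no earlier converse that gives a polynomial loss when cooperating receivers would have an exponentially small one.

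\subsection{Capacity-Achieving Scheme}
For covariance matrices $\bS_k$ of the dual multi-access channel, define $\bG_0=\bI$ and
\begin{align}
 \bG_k&=\Big(\bI+\sum_{l\le k}\bH_l^T\bS_l\bH_l\Big)^{-1},\\
 \bN_k&=\sum_{l\ge k}(\mu_l-\mu_{l+1})\bG_l .
\end{align}
By \cite{vjg,wss}, we have
\begin{align}
 C=\max_{\sum_k\trace\bS_k\le P}\ \sum_k\frac{\mu_k}2\log\frac{\det\bG_{k-1}}{\det\bG_k}.
 \label{eq:C}
\end{align}
Fix a maximizer. The gradient in $\bS_k$ is $\bH_k\bN_k\bH_k^T/2$. Hence the power constraint is tight, and there is a $\lambda>0$ such that $\bH_k\bN_k\bH_k^T\preceq\lambda\bI$, with equality on $\range\bS_k$. Scale the weights so that $\lambda=1$, and set
\begin{align}
 \bF_k=(\bI-\bH_k\bN_k\bH_k^T)^{1/2},\qquad \cE_k=\ker\bF_k .
\end{align}
Then $\bF_k\bS_k=\bS_k\bF_k=\mathbf 0$, and $\bH_k^T$ is injective on $\cE_k$. Since $\bI-\bG_l=\bG_l\sum_{k\le l}\bH_k^T\bS_k\bH_k$, we also have
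\begin{align}
 \trace(\mu_1\bI-\bN_1)=\sum_k\trace(\bS_k\bH_k\bN_k\bH_k^T)=P .
 \label{eq:power}
\end{align}

Achievable rates depend only on the marginal channels. We may therefore put $V_{K+1}=X$ and generate the outputs as
\begin{align}
 V_k&=V_{k+1}+\cN\big(0,(\mu_k-\mu_{k+1})\bG_k\big), \label{eq:chain}\\
 Y_k&=\bH_kV_k+\bF_kZ_k' \label{eq:YV}
\end{align}
with independent noises and $Z_k'\sim\cN(0,\bI)$. This is channel enhancement \cite{wss} built from the dual problem; see \cite{vt,mohseni}. The following lemma writes DPC as regularized channel inversion.

\begin{lemma}\label{lem:gauss}
There are zero-mean, jointly Gaussian $U_k\in\range\bS_k$, with nonsingular joint covariance on these spaces, such that $X=\bG_K\sum_k\bH_k^TU_k$ has power $P$ and
\begin{align}
 R_k:=I(U_k;Y_k)-I(U_k;U^{k-1}) \label{eq:GP}
\end{align}
equals $\frac12\log(\det\bG_{k-1}/\det\bG_k)$ for all $k$.
\end{lemma}

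We use the coding theorem for successive binning \cite{marton,gp,egk} in the following form. If the $U_k$ have finite alphabets and $X$ is a function of them with $\EX\|X\|^2<P$, then the rates \eqref{eq:GP}, when positive, are achievable with inputs in the support of $X$. By quantization, they are also achievable for jointly Gaussian $U_k$ and linear $X$ with $\EX\|X\|^2\le P$.

\subsection{Main Results}
Receiver $k$ is \emph{active} if $\bS_k\ne\mathbf 0$, and its \emph{beam} is the subspace
\begin{align}
 \cB_k=\bG_K\bH_k^T\range\bS_k .
\end{align}
The dimension $r_k$ of $\cB_k$ is the rank of $\bS_k$. Let $\nu$ be the smallest weight of an active receiver. We call the channel \emph{regular} for the given weights and power if
\begin{itemize}
\item the beams of the receivers of weight $\nu$ are linearly independent, and
\item $\cE_k=\range\bS_k$ whenever $\mu_k\le\nu$.
\end{itemize}
The second condition is strict complementary slackness.

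\begin{theorem}\label{thm:main}
For every channel and all $1\le L\le M$,
\begin{align}
 C-C_M\le c\Big(\max_{k\ \mathrm{active}}\bar\beta(\cB_k,M/L)^2+\mathrm e^{-L/c}\Big).
 \label{eq:upper}
\end{align}
For a regular channel and every active receiver $k$ of weight $\nu$,
\begin{align}
 C-C_M\ge\beta(\cB_k,M)^2/c .
 \label{eq:lower}
\end{align}
More generally, for such a channel and receiver, restricting the inputs to any set $\mathcal X\subset\mathbb R^d$ with at least two points costs at least
\begin{align}
 \frac1c\ \inf_{x\ne x'\in\mathcal X}\frac{\dist(x-x',\cB_k)^2}{\|x-x'\|^2},
 \label{eq:lowerX}
\end{align}
where $c$ does not depend on $\mathcal X$.
\end{theorem}

The Appendix derives two corollaries. Both apply to real and to complex channels.

\begin{corollary}\label{cor:ae}
Fix $P$ and the weights. Suppose $n_\mathrm{t}\ge2$, each receiver has one antenna, and at most $n_\mathrm{t}$ receivers have the same weight. Then almost every channel is regular and satisfies
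\[
 C-C_M=M^{-2n_\mathrm{t}/(n_\mathrm{t}-1)+o(1)} .
\]
\end{corollary}

\begin{corollary}\label{cor:sum}
Consider equal weights and a regular channel.

(a) Let $r$ be the smallest $r_k$ of an active receiver. If $r<d$, then $C-C_M=M^{-2d/(d-r)+o(1)}$ for the channel matrices $\bH_k\bTh$ and almost every $\bTh$ as in Lemma~\ref{lem:dio}.

(b) Suppose each receiver has one antenna. If all active beams are rational, then $C-C_M\le c\,\mathrm e^{-M/c}$. Otherwise $C-C_M\ge M^{-4}/c$ for infinitely many $M$.
\end{corollary}

For comparison, if $K=1$ and the optimal input covariance has full rank, then $\cB_1=\mathbb R^d$ and \eqref{eq:upper} with $L=M$ is exponentially small. Equal spacing is also essential to the polynomial loss. With $M$ freely placed levels per real dimension, the loss is at most $c\exp(-M^{1/s}/c)$, where $s=\sum_kr_k$; see Sec.~\ref{sec:upper}.

For example, take $\bH_1=[1,\frac12]$, $\bH_2=[\frac12,1]$, and equal weights. Both dual powers are $P/2$, the channel is regular, and the beams have slopes $\sigma$ and $1/\sigma$, where
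\[
 \sigma=(8-3P)/(16+6P).
\]
At $P=10$, the loss is exponentially small. At $P=10^{3/2}$, the slope is a quadratic irrational, so $\beta(\cB_k,q)$ has order $q^{-2}$ \cite{schmidt} and
\[
 M^{-4}/c\le C-C_M\le c\,M^{-4}\log^4M .
\]
Here the loss remains polynomial even if each antenna has its own step. Indeed, the ratio of the slopes of two symbol differences is then a fraction with denominator at most $M^2$. It differs from the quadratic irrational $\sigma^2$ by at least $M^{-4}/c$, so \eqref{eq:lowerX} gives a loss of at least $M^{-8}/c$.

\section{Proof of the Upper Bound}
\label{sec:upper}
Let $\bar\beta$ be the largest $\bar\beta(\cB_k,M/L)$. We may assume that $\bar\beta$ is small and $L$ is large, since otherwise \eqref{eq:upper} follows from $C_M\ge0$. Discard the inactive receivers, identify $\range\bS_k$ with $\mathbb R^{r_k}$, and write the input of Lemma~\ref{lem:gauss} as $X=\bB U=\sum_k\bB_kU_k$. Each $\bB_k$ is a bijection onto $\cB_k$.

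\subsection{Moving the Beams}
Keep the law of $U$ fixed and vary $\bB$. The rates \eqref{eq:GP} are smooth functions of this matrix and are positive near $\bB$. Thus $\bB$ is a local maximum of $\sum_k\mu_kR_k$ on the ellipsoid of matrices with power $P$, and a displacement along the ellipsoid causes a loss that is at most quadratic.

Let $\cB_k'$ attain the minimum in \eqref{eq:betabar} for $q=M/L$. Replace each $\bB_k$ by $\bPi_{\cB_k'}\bB_k$, which changes it by at most $c\bar\beta$. Rescale the whole matrix, first to power $P$ and then to power $P-\eta_0$ for a small $\eta_0$. The resulting $\bB'$ has weighted sum rate at least
\begin{align}
 C-c(\bar\beta^2+\eta_0). \label{eq:moved}
\end{align}
Each $\bB_k'$ maps onto $\cB_k'$, with an inverse of norm at most $c$.

\subsection{Sampling the Auxiliaries}
Choose $\Delta=\sqrt L/M$. Multiply $r_k$ independent integer vectors in $\cB_k'$ with $\|\xi\|_\infty\le M/L$ by $\Delta$, and take their preimages under $\bB_k'$. These have length at most $c/\sqrt L$ and generate a lattice $\Lambda_k$. The product $\Lambda$ of the $\Lambda_k$ satisfies $\bB'\Lambda\subset\Delta\mathbb Z^d$.

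Let $\phi$ be the density of $U$. Draw $\Ut$ with probabilities proportional to $\phi$ from the points $u\in\Lambda$ with $\|\bB'u\|\le\sqrt L/4=M\Delta/4$. The input $\bB'\Ut$ then lies in an alphabet \eqref{eq:ask}. Denote its outputs by $\tilde Y_k$, and those of $\bB'U$ by $Y_k$.

Let $\eta$ stand for quantities of size at most $c\,\mathrm e^{-L/c}$, uniformly for $\bB'$ near $\bB$. By Lemma~\ref{lem:flat}, the second moments of $(\Ut,\tilde Y_k)$ and $(U,Y_k)$ differ by $\eta$. Let $\phi_k$ be the density of $U^k$ and put $g_k=|\Lambda_1|\cdots|\Lambda_k|\,\phi_k$. Lemma~\ref{lem:flat} shows that $g_k$ sums to $1+\eta$. Applied to the conditional density of the remaining coordinates, it also shows that the probability mass function of $\Ut^k$ is at most $(1+\eta)g_k$.

These two facts bound $H(\Ut^k)$ from above and below by $\EX[-\log g_k(\Ut^k)]+\eta$. Since $\log g_k$ is quadratic, we obtain
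\begin{align}
 H(\Ut^k)=h(U^k)-\sum_{l\le k}\log|\Lambda_l|+\eta .
\end{align}
Similarly, $|\Lambda_k|$ times the Gaussian density of $U_k$ given $Y_k=y$ sums to $1+\eta$ over $\Lambda_k$, uniformly in $y$. Hence
\begin{align}
 H(\Ut_k|\tilde Y_k)\le h(U_k|Y_k)-\log|\Lambda_k|+\eta .
\end{align}
The covolumes cancel in the rate $H(\Ut_k|\Ut^{k-1})-H(\Ut_k|\tilde Y_k)$, so sampling costs at most $\eta$. Choosing $\eta_0=c\,\mathrm e^{-L/c}$ meets the power constraint, and \eqref{eq:moved} gives \eqref{eq:upper}.

The alphabet above is centered ASK when $M$ is odd. If $M$ is even and the beams span $\mathbb R^d$, one obtains centered ASK by shifting $\Lambda$ by a preimage of $(\Delta/2,\dots,\Delta/2)$. For freely placed levels, omit the projection and use $\Lambda=L^{-1/2}\mathbb Z^s$ truncated to $\|u\|\le\sqrt L$. The input then takes at most $(cL)^s$ values and loses at most $c\,\mathrm e^{-L/c}$.

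\section{Proof of the Lower Bound}
\label{sec:lower}
Fix any code of length $n$. The symbols $X,V_k,Y_k$ now denote blocks, and we define the gap $\epsilon$ by
\begin{align}
 n\epsilon=nC-\sum_k\mu_kI(W_k;Y_k).
\end{align}
Since the code is finite, all densities below are smooth with Gaussian tails, and their logarithmic gradients grow at most linearly. This justifies the integrations by parts.

\subsection{Splitting the Gap}
A \emph{group} is a maximal set $(a,b]=\{a+1,\dots,b\}$ of receivers with equal weights. All its members have $V_k=V_b$. For each group, let
\begin{align}
 S_b=V_b+\mu_b\bG_b\nabla\log p(V_b|W^b),
 \label{eq:S}
\end{align}
and let $\delta_b$ be the conditional deficit $\delta((\mu_b\bG_b)^{-1/2}V_b)$ given $W^b$, averaged over $W^b$. Set $S_0=0$. Given all messages, $V_K$ is $\cN(X,\mu_K\bG_K)$, so $S_K=X$ and $\delta_K=0$.

Let $A=(W^a,V_a)$ and $\theta=\mu_b/\mu_a$. For $a=0$, take $A$ constant and $\theta=0$. Define
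\begin{align}
 Q_A&=\cN\big((1-\theta)S_a+\theta V_a,\ \mu_b(1-\theta)\bG_a\big),\\
 \kappa_b&=\EX D(p_{V_b|A}\|Q_A),\\
 \rho_b&=\sum_{a<k\le b}H(W_k|Y_k)-H(W^b|W^a,V_b).
\end{align}
We have $\rho_b\ge0$ by \eqref{eq:YV}. For $K=1$, the next lemma reduces to the known fact that good codes have nearly optimal output distributions \cite{shamaiverdu}.

\begin{lemma}\label{lem:split}
For every group, $\kappa_b+\rho_b+\delta_b\le cn\epsilon$.
\end{lemma}
\begin{proof}
Define
\begin{align*}
 e_b&=h(V_b|W^b)-\tfrac n2\log\det(2\pi \mathrm e\mu_b\bG_b),\\
 e_b'&=h(V_b|W^a)-\tfrac n2\log\det(2\pi \mathrm e\mu_b\bG_a).
\end{align*}
The messages are independent, so
\begin{align*}
 \sum_{a<k\le b}I(W_k;Y_k)&=I(W^b;V_b|W^a)-\rho_b\\
 &=\frac n2\log\frac{\det\bG_a}{\det\bG_b}+e_b'-e_b-\rho_b .
\end{align*}
Summing over groups and using \eqref{eq:C} gives
\[
 n\epsilon=\sum_b\mu_b(\rho_b+e_b-e_b').
\]
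We have $e_K=0$. For the first group, \eqref{eq:power} gives $\EX\|V_b\|^2\le nd\mu_1$, and hence $-e_b'\ge\kappa_b$. For any other group, $V_a-V_b$ has covariance $(\mu_a-\mu_b)\bG_a$. Multiply both vectors by $(\mu_a\bG_a)^{-1/2}$ and apply Lemma~\ref{lem:lsi}(b) given $W^a$ to obtain
\[
 \mu_ae_a-\mu_be_b'=\mu_b\kappa_b+(\mu_a-\mu_b)\delta_a .
\]
Therefore
\[
 n\epsilon\ge\sum_b\big[\mu_b(\kappa_b+\rho_b)+(\mu_b-\mu_{b+1})\delta_b\big].
\]
All terms are nonnegative and all coefficients are positive.
\end{proof}

\subsection{A Linear Stability Bound}
Consider a group whose subspaces $\bH_k^T\cE_k$ are linearly independent. The linear map
\[
 (V_b,Z_{a+1}',\dots,Z_b')\mapsto(Y_{a+1},\dots,Y_b)
\]
is then onto. Indeed, a left null vector $(u_k)$ has $u_k\in\cE_k$ and $\sum_k\bH_k^Tu_k=0$, and hence vanishes. Complete the map to a fixed invertible one, letter by letter, and call the resulting vector $\Vt$. The $Y_k$ of the group are disjoint sets of coordinates of $\Vt$.

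\begin{lemma}\label{lem:stab}
For such a group and $0<\tau\le1/c$, there are a random vector $\zeta$ and functions $U_k=u_k(W_k,Y_k,\zeta)\in\cE_k^n$ with
\begin{align}
 \EX\Big\|\bG_b^{-1}S_b-\bG_a^{-1}S_a-\sum_{a<k\le b}\bH_k^TU_k\Big\|^2\le\frac{cn\epsilon}\tau .
 \label{eq:stab}
\end{align}
The vector $\zeta$ is the sum of a function of $A$, a linear function of $\Vt$, and independent Gaussian noise. It satisfies $I(\zeta;A,\Vt)\le c\tau n$.
\end{lemma}

\begin{proof}
\emph{Two conditional laws.} Extend $Q_A$ to $\Vt$ by taking the $Z_k'$ independent and standard Gaussian. Let $\phi_A$ be its density, $\bar v$ its mean, and $\bGa$ its per-letter covariance, which is a fixed nonsingular matrix.

Write $f_k(w|y)=\Pr(W_k=w|Y_k=y)$. Given $A$, the function $\phi_A\prod_kf_k(w_k|y_k)$ is a joint law for $\Vt$ and the messages of the group. The expected divergence of the true joint law from this one is $\kappa_b+\rho_b$. Condition both laws on these messages, and let $p$ and $p'$ be the resulting true and auxiliary densities of $\Vt$. The chain rule gives
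\begin{align}
 \EX D(p\|p')\le\kappa_b+\rho_b\le cn\epsilon . \label{eq:pp}
\end{align}

Let $v$ denote the value of $V_b$. Observe that $Q_A$ is the posterior obtained from the prior $\cN(S_a,\mu_b\bG_a)$ by observing $V_a$, with no observation if $a=0$. The true posterior uses the prior $p(v|W^b)$ instead. Hence $p\propto\phi_A\mathrm e^{\psi}$ and $p'\propto\phi_A\mathrm e^{\psi'}$, where
\begin{align*}
 \psi&=\log p(v|W^b)+\tfrac12(v-S_a)^T(\mu_b\bG_a)^{-1}(v-S_a),\\
 \psi'&=\sum_{a<k\le b}\log f_k(W_k|y_k).
\end{align*}

\emph{An observation that separates the receivers.} Let $t_0$ be half the smallest eigenvalue of $\bGa$. For $t\le t_0$, let $O_t$ be $\Vt$ plus independent Gaussian noise with inverse covariance $t^{-1}\bI-\bGa^{-1}$. Under the prior $\phi_A$, the posterior given $O_t$ is $\cN(\bar v_t,t\bI)$, where
\begin{align}
 \bar v_t=\Vt+t\bGa^{-1}(\bar v-\Vt)+\cN\big(0,t(\bI-t\bGa^{-1})\big).
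 \label{eq:vt}
\end{align}
Write $\langle\cdot\rangle$ and $\langle\cdot\rangle'$ for posterior expectations given $O_t$ under the priors $p$ and $p'$. Integration by parts yields
\begin{align}
 \langle\Vt\rangle=\bar v_t+t\langle\nabla\psi\rangle,\qquad
 \langle\Vt\rangle'=\bar v_t+t\langle\nabla\psi'\rangle' .
 \label{eq:stein}
\end{align}

Observing $O_t$ is equivalent to observing $O_{t_0}$ and, independently, $\sqrt\gamma\,\Vt+Z$ with $\gamma=1/t-1/t_0$. By the chain rule, conditioning on $O_{t_0}$ does not increase the expected divergence in \eqref{eq:pp}. Lemma~\ref{lem:verdu}, \eqref{eq:stein}, and $|d\gamma|=dt/t^2$ thus give
\[
 \int_0^{t_0}\EX\big\|\langle\nabla\psi\rangle-\langle\nabla\psi'\rangle'\big\|^2dt\le cn\epsilon .
\]
For $\tau\le t_0$, we can therefore fix a $t\in(0,\tau]$ with
\begin{align}
 \langle\nabla\psi\rangle\approx\langle\nabla\psi'\rangle',\qquad\langle\Vt\rangle\approx\langle\Vt\rangle' ,
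 \label{eq:approx}
\end{align}
where $\approx$ means that the mean squared difference is at most $cn\epsilon/\tau$. This relation is preserved by fixed linear maps.

\emph{The gradients.} Return to the coordinates $(v,z_k')$. Using \eqref{eq:S} and $\bS_k\bH_kv=\bS_ky_k$, we compute
\begin{align*}
 \mu_b\nabla_v\psi&=\bG_b^{-1}S_b-\bG_a^{-1}S_a-\sum_k\bH_k^T\bS_ky_k,\\
 \nabla_v\psi'&=\sum_k\bH_k^T\nabla\log f_k,
\end{align*}
as well as $\nabla_{z_k'}\psi=0$ and $\nabla_{z_k'}\psi'=\bF_k\nabla\log f_k$. Define
\begin{align}
 U_k^*=\big\langle\mu_b\nabla\log f_k(W_k|Y_k)+\bS_kY_k\big\rangle' .
\end{align}
Then \eqref{eq:approx} and $\bF_k\bS_k=\mathbf 0$ give
\begin{align}
 \bG_b^{-1}\langle S_b\rangle-\bG_a^{-1}S_a\approx\sum_k\bH_k^TU_k^*,\quad \bF_kU_k^*\approx0 .
 \label{eq:nearly}
\end{align}
By the second relation, the projection $U_k$ of $U_k^*$ onto $\cE_k^n$ satisfies $U_k\approx U_k^*$.

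The noise in $O_t$ has covariance at most $2t_0\bI$. Thus $O_t$ can be degraded to an observation of $(\mu_b\bG_b)^{-1/2}V_b$ in white noise at a fixed signal-to-noise ratio. Lemma~\ref{lem:lsi}(a), applied given $W^b$, shows that
\[
 \EX\|S_b-\langle S_b\rangle\|^2\le c\delta_b\le cn\epsilon .
\]
Together with \eqref{eq:nearly}, this proves \eqref{eq:stab}.

\emph{What $U_k$ depends on.} The posterior under $p'$ is proportional to the density of $\cN(\bar v_t,t\bI)$ times $\prod_kf_k(W_k|y_k)$, so it factors over the receivers. Hence $U_k$ is a function of $W_k$ and the $Y_k$-coordinates of $\bar v_t$. Set $\zeta=\bar v_t-\Vt$. These coordinates are then determined by $(Y_k,\zeta)$, and $\zeta$ has the stated form by \eqref{eq:vt}. Its noise covariance is at least $t\bI/2$, so
\[
 I(\zeta;A,\Vt)\le t\,\EX\|\bGa^{-1}(\bar v-\Vt)\|^2\le c\tau n .
\]
The last step uses $\EX\|\Vt\|^2\le cn$ and the fact that $\bar v$ is $\EX[\Vt|A]$ for $a>0$ and zero for $a=0$.
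\end{proof}

\subsection{Differences of Codewords}
Suppose the channel is regular, and let $(a,b]$ be the group of weight $\nu$. Every later receiver $l$ has $\cE_l=\{0\}$ and $\bG_l=\bG_b=\bG_K$. Apply Lemma~\ref{lem:stab} to $(a,b]$ and to all later groups, whose $U_l$ vanish. The terms in \eqref{eq:stab} telescope, and $S_K=X$ gives
\begin{align}
 \EX\Big\|X-\bG_K\bG_a^{-1}S_a-\sum_{a<l\le b}\bG_K\bH_l^TU_l\Big\|^2\le\frac{cn\epsilon}\tau .
 \label{eq:X}
\end{align}
From now on, $A$, $\Vt$, and $\zeta$ belong to the group $(a,b]$.

Fix an active $k\in(a,b]$. Let $W_-$ and $Y_-$ collect the messages and outputs of the other members of the group, and put
\[
 \Omega=(A,Y_-,W_-,\zeta).
\]
The term with $l=k$ in \eqref{eq:X} lies in $\cB_k^n$. All other terms subtracted from $X$ are functions of $\Omega$. With $\bPi=\bI-\bPi_{\cB_k}$, we conclude that $\mmse(\bPi X|\Omega)\le cn\epsilon/\tau$.

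Suppose the code has inputs in $\mathcal X$, and let $\beta^2\le1$ be the infimum in \eqref{eq:lowerX}. Let $X'$ be a conditionally independent copy of $X$ given $\Omega$. Both are codewords, so $\|\bPi(X-X')\|\ge\beta\|X-X'\|$. Taking mean squares gives
\begin{align}
 \beta^2\mmse(X|\Omega)\le\mmse(\bPi X|\Omega)\le cn\epsilon/\tau .
 \label{eq:angle}
\end{align}
It remains to show that $\Omega$ leaves $X$ uncertain. We do this by bounding $I(X;\Vt|A,Y_-)$ from both sides.

\emph{Bound from below.} Given $(X,A)$, the vector $\Vt$ is Gaussian. Since $\bN_b=\mu_b\bG_b$, its inverse covariance exceeds that of $\phi_A$ by the quadratic form
\[
 \mu_b^{-1}v^T(\bG_b^{-1}-\bG_a^{-1})v=\mu_b^{-1}\sum_{a<l\le b}y_l^T\bS_ly_l .
\]
Conditioning on $Y_-$ restricts both inverse covariances to the remaining coordinates, which include $Y_k$. They still differ, because $\bS_k\ne\mathbf 0$. Whatever their means, the two conditional Gaussian laws thus have divergence at least $c_1n$, for a constant $c_1>0$. Therefore
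\begin{align}
 I(X;\Vt|A,Y_-)&=\EX D\big(p_{\Vt|X,A,Y_-}\|\phi_A(\cdot|Y_-)\big)\nonumber\\
 &\quad-\EX D\big(p_{\Vt|A,Y_-}\|\phi_A(\cdot|Y_-)\big)\nonumber\\
 &\ge c_1n-\kappa_b .
 \label{eq:below}
\end{align}

\emph{Bound from above.} Given $(X,\Omega)$, the free coordinates of $\Vt$ are Gaussian, because $V_a$, $Y_-$, and $\zeta$ are linear Gaussian observations once $A$ is known. Up to normalization, their density depends on $X$ only through the factor $\exp(v^T\bN_b^{-1}X)$. The conditional covariance of $V_b$ is at most $\bN_b$.

The divergence of this law from the same law with $X$ replaced by $\hat X=\EX[X|\Omega]$ is therefore at most $\frac12(X-\hat X)^T\bN_b^{-1}(X-\hat X)$. It follows that $I(X;\Vt|\Omega)\le c\mmse(X|\Omega)$, and so
\begin{align}
 &I(X;\Vt|A,Y_-)\nonumber\\
 &\quad\le I(X;W_-,\zeta|A,Y_-)+I(X;\Vt|\Omega)\nonumber\\
 &\quad\le H(W_-|Y_-)+c\tau n+c\mmse(X|\Omega).
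 \label{eq:above}
\end{align}

Fix $\tau$ as a constant for which the middle term of \eqref{eq:above} is at most $c_1n/4$. By Lemma~\ref{lem:split}, there is a constant $\epsilon_0>0$ such that $\epsilon\le\epsilon_0$ implies $\kappa_b\le c_1n/4$.

Now take a sequence of codes that achieves the rates $R_1,\dots,R_K$. Fano's inequality gives $H(W_-|Y_-)\le c_1n/4$ for large $n$, and $\limsup\epsilon\le C-\sum_l\mu_lR_l$. If $\epsilon\le\epsilon_0$, then \eqref{eq:below}--\eqref{eq:above} give $\mmse(X|\Omega)\ge n/c$, and \eqref{eq:angle} gives $\epsilon\ge\beta^2/c$. If $\epsilon>\epsilon_0$, the same bound holds because $\beta\le1$. This proves \eqref{eq:lowerX}.

Differences of points in \eqref{eq:ask} have the form $\Delta\xi$ with $\xi\in\mathbb Z^d$ and $\|\xi\|_\infty<M$. This gives \eqref{eq:lower} and completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}
\label{sec:conc}
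On regular channels, equally spaced antenna levels cost at least the squared error of a rational approximation to a beam. Shaped lattices along rational beams attain the resulting exponent in the settings of Corollaries~\ref{cor:ae} and \ref{cor:sum}(a).

The converse does not cover linearly dependent beams of weight $\nu$, such as the sum capacity with more than $n_\mathrm{t}$ active single-antenna receivers. The exact logarithmic factors, and the exact exponent when each antenna has its own step, also remain open.

\section*{Appendix}

\subsubsection*{Proof of Lemma~\ref{lem:lsi}}
Integration by parts gives
\[
 (1+\gamma)\EX[V|O_\gamma]=\sqrt\gamma\,O_\gamma+\EX[S|O_\gamma].
\]
It also gives $\delta(V)=\frac12\EX\|S\|^2-D(p_V\|\cN(0,\bI))$. By Lemma~\ref{lem:verdu} with $p'=\cN(0,\bI)$, we have
\[
 \delta(V)=\frac12\int_0^\infty\frac{\mmse(S|O_\gamma)}{(1+\gamma)^2}\,d\gamma .
\]
The numerator is non-increasing in $\gamma$, which proves (a).

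For (b), Tweedie's formula gives $\EX[V'|V]=(1-\theta)S+\theta V$ and $\mmse(V'|V)=(1-\theta)m-(1-\theta)^2J(V)$. Moreover, $h(V'|V)=e'-e+\frac m2\log(2\pi \mathrm e\theta(1-\theta))$. Hence
\[
 \kappa=e-e'+\frac{1-\theta}{2\theta}\,(m-J(V)).
\]
Now substitute $(m-J(V))/2=e-\delta(V)$.

\subsubsection*{Proof of Lemma~\ref{lem:flat}}
A nonzero vector of the dual lattice has a nonzero integer inner product with some basis vector, so its length is at least $1/\ell$. By a packing argument, at most $(1+2x\ell)^s$ dual vectors have length at most $x$. The Fourier transform of $f\phi$ has Gaussian decay, and Poisson summation gives the first bound.

For $\|u\|>\varrho$, we have $|f(u)|\phi(u)\le c\,\mathrm e^{-\varrho^2/c}\tilde\phi(u)$, where $\tilde\phi$ is the Gaussian density with twice the covariance. Applying the first bound to $\tilde\phi$ gives the second.

\subsubsection*{Proof of Lemma~\ref{lem:dio}}
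Put $\omega=r/(d-r)$. For $\xi\ne0$, the direction of $\bTh^{-1}\xi$ is uniform, so
\[
 \Pr(\dist(\xi,\bTh\cB)\le x)\le c(x/\|\xi\|)^{d-r}.
\]
For $x=\|\xi\|^{-\omega-\alpha}$ with $\alpha>0$, this is summable over the nonzero integer vectors. By the Borel--Cantelli lemma, almost surely every $\alpha>0$ has a $c_\alpha>0$ with
\begin{align}
 \dist(\xi,\bTh\cB)\ge c_\alpha\|\xi\|^{-\omega-\alpha}\quad\text{for all }\xi\ne0 .
 \label{eq:BC}
\end{align}
Thus $\bar\beta\ge\beta\ge q^{-1-\omega-o(1)}$.

Let $\bPi$ project onto $\bTh\cB$, and let $\mathbf T=q^{-1}\bPi+q^\omega(\bI-\bPi)$, which has determinant one. By \eqref{eq:BC}, the shortest nonzero vector of $\mathbf T\mathbb Z^d$ has length at least $q^{-o(1)}$. Minkowski's second theorem bounds the product of the successive minima by a constant. Hence there are independent integer vectors $\xi_1,\dots,\xi_d$ with $\|\mathbf T\xi_i\|\le q^{o(1)}$.

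The determinant of the $\mathbf T\xi_i$ has modulus at least one. Expand it along $r$ orthonormal coordinates of $\bTh\cB$. Some $r\times r$ minor in these coordinates has modulus at least $q^{-o(1)}$; let $\mathbf A$ contain the corresponding $r$ vectors $\xi_i$. The smallest singular value of $\bPi\mathbf A$ is then at least $q^{1-o(1)}$, while $\|(\bI-\bPi)\mathbf A\|\le q^{-\omega+o(1)}$ and $\|\mathbf A\|\le q^{1+o(1)}$. The span of $\mathbf A$ shows that $\bar\beta(\bTh\cB,q^{1+o(1)})\le q^{-1-\omega+o(1)}$. Finally, $1+\omega=d/(d-r)$.

\subsubsection*{Proof of Lemma~\ref{lem:gauss}}
Take independent zero-mean Gaussian $\hat U_k$ with covariances $\mu_k(\bS_k+\bS_k\bH_k\bG_{k-1}\bH_k^T\bS_k)$. Define
\begin{align*}
 X_k&=\bG_k\bH_k^T\hat U_k,\qquad X_{<k}=\textstyle\sum_{l<k}X_l,\\
 U_k&=\hat U_k+\bS_k\bH_kX_{<k},\qquad X=\textstyle\sum_kX_k .
\end{align*}
Then $\bG_k^{-1}X_{<k+1}=\bG_{k-1}^{-1}X_{<k}+\bH_k^TU_k$, which gives the formula for $X$. The identity $\bG_{k-1}=\bG_k+\bG_{k-1}\bH_k^T\bS_k\bH_k\bG_k$ yields
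\begin{align*}
 \Cov(\hat U_k,X_k)&=\mu_k\bS_k\bH_k\bG_{k-1},\\
 \Cov(X_k)&=\mu_k(\bG_{k-1}-\bG_k).
\end{align*}
Thus $\Cov(V_k-X_{<k})=\mu_k\bG_{k-1}$. The case $k=1$ and \eqref{eq:power} show that the power is $P$.

It also follows that
\[
 U_k-\bS_kY_k=\hat U_k-\bS_k\bH_k(V_k-X_{<k})
\]
is independent of $(V_k,U^{k-1},Z_k')$ and has covariance $\mu_k\bS_k$. Therefore $R_k$ is the difference of the entropies of $\hat U_k$ and $\cN(0,\mu_k\bS_k)$ on $\range\bS_k$. This difference is $\frac12\log\det(\bI+\bG_{k-1}\bH_k^T\bS_k\bH_k)$, as claimed.

\subsubsection*{Proof of Corollary~\ref{cor:ae}}
For almost every channel, the rows within each group are linearly independent. By strict concavity of $\log\det$, the optimal $\bG_b$ is unique at the end of each group, and hence the $\bS_k$ are unique. In the complex case, uniqueness makes all matrices commute with multiplication by $\sqrt{-1}$. Thus $\bS_k$ and $\bH_k\bN_k\bH_k^T$ are scalars, and the active beams are real or complex lines.

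Regularity can now fail only if an inactive receiver has $\bH_k\bN_k\bH_k^T=\lambda$, with the weights unscaled. For an inactive receiver, $\bN_k$ and $\lambda$ are those of the problem with $\bH_k=\mathbf 0$. Given the other rows, failure therefore confines $\bH_k$ to the surface of an ellipsoid, which is a null set.

Replacing all $\bH_k$ by $\bH_k\bTh$ preserves regularity and Lebesgue measure, and it replaces $\cB_k$ by $\bTh^{-1}\cB_k$. By Lemma~\ref{lem:dio} and Fubini's theorem, almost every channel has
\[
 \beta(\cB_k,q)=\bar\beta(\cB_k,q)=q^{-n_\mathrm{t}/(n_\mathrm{t}-1)+o(1)}
\]
for all active $k$. Now apply Theorem~\ref{thm:main} with $L=\log^2M$.

\subsubsection*{Proof of Corollary~\ref{cor:sum}}
With equal weights, \eqref{eq:lower} holds for every active receiver. Part (a) follows from Lemma~\ref{lem:dio} and Theorem~\ref{thm:main} with $L=\log^2M$.

For (b), regularity makes the $\bS_k$ unique, so the active beams are again real or complex lines. If all are rational, then $\bar\beta(\cB_k,q_0)=0$ for some $q_0$, and we take $L=M/q_0$.

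If $\cB_k$ is not rational, then $\beta(\cB_k,q)$ is positive and tends to zero. Hence $\beta(\cB_k,M+1)<\beta(\cB_k,M)$ for infinitely many $M$. For such $M$, the two minimizers $\xi,\xi'$ span different lines. Their Gram determinant is a positive integer, so the projectors onto these lines differ in norm by at least $1/(\|\xi\|\|\xi'\|)$. The triangle inequality gives $2\beta(\cB_k,M)\ge1/(d(M+1)^2)$, and \eqref{eq:lower} finishes the proof.

\begin{thebibliography}{99}

\bibitem{sener} M.~Y. \c{S}ener, G.~Kramer, S.~Shamai (Shitz), R.~B\"ohnke, and W.~Xu, ``Achieving Gaussian vector broadcast channel capacity with scalar lattices,'' arXiv:2402.04942, 2024.

\bibitem{verdu} S.~Verd\'u, ``Mismatched estimation and relative entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~8, 2010.

\bibitem{els} R.~Eldan, J.~Lehec, and Y.~Shenfeld, ``Stability of the logarithmic Sobolev inequality via the F\"ollmer process,'' arXiv:1903.04522, 2019.

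\bibitem{ling} C.~Ling and J.-C. Belfiore, ``Achieving AWGN channel capacity with lattice Gaussian coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~10, 2014.

\bibitem{schmidt} W.~M. Schmidt, \emph{Diophantine Approximation}. Springer, 1980.

\bibitem{costa} M.~H.~M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, 1983.

\bibitem{vjg} S.~Vishwanath, N.~Jindal, and A.~Goldsmith, ``Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~10, 2003.

\bibitem{vt} P.~Viswanath and D.~N.~C. Tse, ``Sum capacity of the vector Gaussian broadcast channel and uplink-downlink duality,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~8, 2003.

\bibitem{yc} W.~Yu and J.~M. Cioffi, ``Sum capacity of Gaussian vector broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~9, 2004.

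\bibitem{wss} H.~Weingarten, Y.~Steinberg, and S.~Shamai (Shitz), ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~9, 2006.

\bibitem{wuverdu} Y.~Wu and S.~Verd\'u, ``The impact of constellation cardinality on Gaussian channel capacity,'' in \emph{Proc. Allerton Conf.}, 2010.

\bibitem{jacobsson} S.~Jacobsson, G.~Durisi, M.~Coldrey, T.~Goldstein, and C.~Studer, ``Quantized precoding for massive MU-MIMO,'' arXiv:1610.07564, 2016.

\bibitem{mezghani} A.~Mezghani and R.~W. Heath, Jr., ``Massive MIMO precoding and spectral shaping with low resolution phase-only DACs and active constellation extension,'' arXiv:2012.00259, 2020.

\bibitem{silva} D.~Silva, G.~Pivaro, G.~Fraidenraich, and B.~Aazhang, ``On integer-forcing precoding for the Gaussian MIMO broadcast channel,'' arXiv:1611.07848, 2016.

\bibitem{motahari} A.~S. Motahari, S.~Oveis-Gharan, M.-A. Maddah-Ali, and A.~K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014.

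\bibitem{marton} K.~Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~3, 1979.

\bibitem{huang} M.~Huang, Y.~Liu, and Y.~Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869, 2026.

\bibitem{gengnair} Y.~Geng and C.~Nair, ``The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~4, 2014.

\bibitem{mahvari} M.~M. Mahvari and G.~Kramer, ``Stability of Bernstein's theorem and soft doubling for vector Gaussian channels,'' arXiv:2212.04484, 2022.

\bibitem{mohseni} M.~Mohseni and J.~M. Cioffi, ``A proof of the converse for the capacity of Gaussian MIMO broadcast channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2006.

\bibitem{gp} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, 1980.

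\bibitem{egk} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.

\bibitem{shamaiverdu} S.~Shamai (Shitz) and S.~Verd\'u, ``The empirical distribution of good codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~3, 1997.

\end{thebibliography}

\end{document}
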